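# Sharp radii for variance-based regularization with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the radius $\rho$ of the $\chi^2$-robust risk of Duchi and Namkoong must be for it to bound the population risk up to $O(\rho/n)$. For bounded Lipschitz losses in dimension $d$, the critical value of $2\rho$ is $d\log n$. If the bound is to hold at every parameter, convexity of the loss exactly halves this value. At the robust solution, convexity removes the dependence on $n$: the critical value for confidence $1-\alpha$ is the $(1-\alpha)$-quantile of an equal mixture of $\chi^2_d$ and $\chi^2_{d+1}$. This last guarantee holds at every sample size and needs no smoothness, uniqueness of solutions, or lower bound on the variance. We also show that the same quantile limits the efficiency of every other convex surrogate for the risk.

## 1 Introduction

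We study how much robustness an objective needs before its value is a reliable upper bound on risk. Let $\Theta\subset\mathbb R^d$ be compact and convex, let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $R(\theta)=\mathbb E[\ell(\theta,X)]$. Duchi and Namkoong [9] choose $\hat\theta$ to minimize the robust risk

$$
R_n(\theta)=\sup\Big\{\sum_{i=1}^n p_i\,\ell(\theta,X_i):\ p\ge0,\ \sum_i p_i=1,\ \tfrac12\sum_i(np_i-1)^2\le\rho\Big\}.
$$

Write $\ell_\theta=\ell(\theta,\cdot)$, and let $P_n$ and $s_n$ denote the sample mean and standard deviation. If the loss takes values in an interval of length $M$, their variance expansion [9, Theorem 1] gives

$$
-M\kappa^2\le R_n(\theta)-P_n\ell_\theta-\kappa\, s_n(\ell_\theta)\le0,\qquad \kappa=\sqrt{2\rho/n}. \tag{1}
$$

Their main statistical guarantees rest on the certificate

$$
R(\theta)\le R_n(\theta)+\frac{CM\rho}{n}. \tag{2}
$$

They prove (2) for all $\theta$ by a covering argument, which for Lipschitz losses requires $\rho$ of order $d\log n$. In contrast, for a fixed problem with a unique solution and positive variance, asymptotic theory calibrates $\sqrt{2\rho}$ by a standard normal quantile [8]. The difference matters, because $\rho$ governs both the excess risk bound and the bias of $\hat\theta$.

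In the covering argument convexity plays no part. It serves only to make $R_n$ easy to minimize. We ask whether it also has statistical value: *what is the smallest radius that certifies every convex loss?*

Throughout, a *problem* is a triple $(\Theta,\ell,P)$ in which $\ell$ takes values in $[0,M]$ and is $L$-Lipschitz in $\theta$ for some norm with $L\operatorname{diam}(\Theta)\le M$. It is a *convex problem* if each $\ell(\cdot,x)$ is convex. For independent standard normals $Z_0,\dots,Z_d$, define $W_d$ and its quantile $q_{d,\alpha}$ by

$$
W_d=(Z_0)_+^2+Z_1^2+\dots+Z_d^2,\qquad \mathbb P(W_d>q_{d,\alpha})=\alpha .
$$

Our results give the following critical values of $2\rho$ for (2) to hold with probability $1-\alpha$.

| | at $\theta=\hat\theta$ | at all $\theta\in\Theta$ |
|---|---|---|
| all problems | $d\log n$ | $d\log n$ |
| convex problems | $q_{d,\alpha}$ | $\frac d2\log n$ |

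Each entry is sharp: $1+\epsilon$ times the entry suffices, and $1-\epsilon$ times it does not. The logarithmic entries are for fixed $d$ as $n\to\infty$ (Section 3). Sufficiency of the lower left entry, our main result, holds for all $n$, $d$ and $\alpha\le\frac12$, with $C$ depending only on $\epsilon$ (Section 2). As $\mathbb E W_d=d+\frac12$, a convex problem has at worst $d+\frac12$ degrees of freedom.

One might hope that a different convex objective could provide the same certificate more cheaply. Section 4 shows that it cannot. In a normal mean problem where empirical risk minimization has squared error $d/n$, the least asymptotic error of a convex surrogate with a valid certificate is $(d+q_{d,\alpha})/n$ for small $\alpha$. The robust risk approaches this value.

### Related work

Maurer and Pontil [15] introduced sample variance penalization, and their covering bounds underlie those of [9]. Duchi, Glynn and Namkoong [8] give the limit law of the robust optimal value for a fixed problem. Namkoong [16] treats directionally differentiable functionals, which arise when solutions are not unique. Lam [12] calibrates simultaneous bounds by the supremum of a problem-dependent $\chi^2$ process.

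The closest antecedent of our threshold is due to Lam and Zhou [14]. They apply empirical likelihood to the optimality conditions of a fixed regular problem and obtain intervals for its optimal value with $d+1$ degrees of freedom. We bound the risk of the computed solution, in finite samples and uniformly over problems, and we identify the exact worst case. The law of $W_d$ goes back to Chernoff [7].

Theorem 1 is analogous to the result of Campi and Garatti [4], who found the exact worst-case violation probability of convex programs with sampled constraints. Van Parys, Mohajerin Esfahani and Kuhn [18] prove optimality of relative entropy balls when the failure probability decays exponentially in $n$. Lam [13] shows that a broad class of regularized procedures cannot improve on empirical risk minimization asymptotically. Theorem 3 determines how much a convex surrogate with a certificate must lose.

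Our proofs borrow several ideas. Guigues, Juditsky and Nemirovski [11] linearize the loss at a population solution. Carmon, Livni and Yehudayoff [5] use multiplicative concentration for the nonnegative remainder. Truncated Gaussian mixtures of exponential moments appear in [10]. For uniform certificates we use the convexity of mean–semideviation [17], a covering theorem from convex geometry [1], and Bronshtein's perturbed paraboloid [3].

**Notation.** We write $Pf$ and $\sigma(f)$ for the population mean and standard deviation, $\sigma(\theta)=\sigma(\ell_\theta)$, and $V_n=\min_\Theta R_n$. The Euclidean norm is $|\cdot|$. Constants $C$ depend only on their subscripts and may change between lines. We use Bernstein's inequality in this form: if $|f-Pf|\le b$, then $(P_n-P)f\le\sigma(f)\sqrt{2t/n}+bt/n$ with probability at least $1-e^{-t}$.

## 2 Certifying the Robust Solution

### 2.1 Affine losses

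We begin with a calculation that shows where $W_d$ comes from. Fix $\delta\in(0,\frac12)$ and consider

$$
\Theta=\{|\theta|\le\tfrac12\},\qquad a(\theta)=(\delta,\theta),\qquad \ell(\theta,x)=\tfrac12+\lambda\langle a(\theta),x\rangle. \tag{3}
$$

Let $X$ be uniform on $\{-1,1\}^{d+1}$ and $\lambda=1/(2\sqrt{d+1})$. This is a convex problem with $M=1$ and $R\equiv\frac12$. By (1), the central limit theorem and the law of large numbers,

$$
\frac{\sqrt n}{\lambda}\big(R(\hat\theta)-V_n\big)\ \xrightarrow{d}\ \max_{\theta\in\Theta}\big\{\langle a(\theta),Z\rangle-\sqrt{2\rho}\,|a(\theta)|\big\}.
$$

The limit is positive exactly when

$$
Y_\delta:=\max_{\theta\in\Theta}\frac{\langle a(\theta),Z\rangle}{|a(\theta)|}>\sqrt{2\rho}.
$$

As $\delta\downarrow0$, the directions $a(\theta)/|a(\theta)|$ increase to an open hemisphere, so $Y_\delta\uparrow\sqrt{W_d}$. Taking $\delta$ small proves the following.

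**Proposition 1.** *If $2\rho<q_{d,\alpha}$, there are a convex problem and $c>0$ such that*
$$
\liminf_{n\to\infty}\mathbb P\big(R(\hat\theta)>V_n+c/\sqrt n\big)>\alpha .
$$

### 2.2 General convex losses

Our main result says that no convex loss is worse than these affine ones.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is $C_\epsilon<\infty$ with the following property. Let $d,n\ge1$, $\alpha\in(0,\frac12]$ and $2\rho\ge(1+\epsilon)q_{d,\alpha}$. For every convex problem, with probability at least $1-\alpha$,*

$$
R(\theta)\le R_n(\theta)+\epsilon\big(R_n(\theta)-V_n\big)+\frac{C_\epsilon M\rho}{n}\qquad\text{for all }\theta\in\Theta. \tag{4}
$$

*In particular, (2) holds at every minimizer of $R_n$.*

The proof is in Appendix A. It splits the loss into its tangent at a fixed point $\theta^\circ$ and a nonnegative remainder. The tangents lie in a half-space of dimension $d+1$ and account for $W_d$. The remainder fluctuates by only a small fraction of its mean.

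The choice of $\theta^\circ$ is important. At a minimizer of $R$, the variance may be far larger than at $\hat\theta$, and errors on that scale would overwhelm the certificate. We instead take $\theta^\circ$ to minimize the population risk plus a variance penalty stronger than the one $\hat\theta$ uses.

Because (4) allows approximate minimizers, (1) shows that the same threshold applies to sample variance penalization. Letting $\epsilon\downarrow0$ and using Proposition 1 also gives the exact worst-case failure probability.

**Corollary 1.** *For $2\rho>q_{d,1/2}$,*
$$
\lim_{A\to\infty}\ \sup_{n\ge1}\ \sup_{\text{convex problems}}\mathbb P\Big(R(\hat\theta)>V_n+\frac{AM}{n}\Big)=\tfrac12\mathbb P(\chi^2_d>2\rho)+\tfrac12\mathbb P(\chi^2_{d+1}>2\rho).
$$

As in [9], a certificate yields an oracle inequality.

**Corollary 2.** *Under the conditions of Theorem 1, for $t>0$, with probability at least $1-\alpha-2e^{-t}$,*
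$$
R(\hat\theta)\le\min_{\theta\in\Theta}\Big\{R(\theta)+\big(\sqrt{2\rho}+\sqrt{2t}\big)\frac{\sigma(\theta)}{\sqrt n}\Big\}+\frac{C_\epsilon M(\rho+t)}{n}.
$$

*Proof.* Let $\theta$ attain the minimum, and use $V_n\le P_n\ell_\theta+\kappa s_n(\ell_\theta)$. Bernstein's inequality bounds the first term. For $n\ge2$, we have $s_n(\ell_\theta)\le\sigma(\theta)+M\sqrt{2t/(n-1)}$ with probability at least $1-e^{-t}$ [15, Theorem 10]. For $n=1$, $s_n=0$. ∎

At fixed confidence, $q_{d,\alpha}/d\to1$. The coefficient of $\sigma(\theta)/\sqrt n$ can therefore be taken close to $\sqrt d$ for large $d$, in place of $C\sqrt{d\log n}$.

**Example.** The simulation in [9] has $d=50$ and $\alpha=.05$. Its covering rule gives $\rho>580$ at every sample size considered. The critical radius is $q_{50,.05}/2\approx34$.

## 3 Uniform Certificates

Theorem 1 needs convexity, and it needs the term $\epsilon(R_n(\theta)-V_n)$. Without either one, a logarithm appears, and we can identify its constant.

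**Theorem 2.** *Fix $d\ge1$ and $\epsilon\in(0,1)$. Consider either the class of all problems, with $\nu=d$, or the class of convex problems, with $\nu=d/2$.*

*(a) If $2\rho\ge(1+\epsilon)\nu\log n$, then (2) holds for all $\theta$, with $C=C_\epsilon$, with probability tending to one uniformly over the class.*

*(b) If $2\rho\le(1-\epsilon)\nu\log n$, there is a sequence of problems in the class, with $M=1$, such that*
$$
\mathbb P\Big(\max_{\theta\in\Theta}\{R(\theta)-R_n(\theta)\}>n^{-1+\epsilon/8}\Big)\to1 .
$$
*For the class of all problems, the sequence can be chosen so that $\hat\theta$ attains the maximum.*

We prove the theorem in Appendix B. The factor $\frac12$ is not visible in supremum-norm covering numbers, which at scale $\eta$ are of order $\eta^{-d}$ even for affine losses. It comes from the next lemma, in which one deterministic convex function controls the increments of the loss relative to its standard deviation.

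**Lemma 1.** *Let $\ell(\cdot,x)$ be convex and $1$-Lipschitz on $\mathbb R^d$, with each $\ell_\theta$ bounded. Put $f_\theta=\ell_\theta-R(\theta)$ and*
$$
\Phi(\theta)=R(\theta)+\|(f_\theta)_+\|_{L^2(P)} .
$$
*Then $\Phi$ is convex and $1$-Lipschitz, and for all $\theta,u\in\mathbb R^d$ and $\lambda\in[0,1]$,*
$$
\sigma(\ell_{\theta+\lambda u}-\ell_\theta)\le\lambda\big[3\sigma(\theta)+\Phi(\theta+u)+\Phi(\theta-u)-2\Phi(\theta)\big].
$$

*Proof.* We have $\Phi(\theta)=\sup P[(1+w-Pw)\ell_\theta]$, the supremum being over $w\ge0$ with $Pw^2\le1$. Each $1+w-Pw$ is a probability density, which gives the first claim.

Let $\Delta_R=R(\theta+u)+R(\theta-u)-2R(\theta)\ge0$, and define $\Delta_\Phi$ likewise. Put
$$
h=\ell_{\theta+\lambda u}-\ell_\theta-\lambda\big(R(\theta+u)-R(\theta)\big).
$$
Convexity along the line gives
$$
\lambda(f_\theta-f_{\theta-u}-\Delta_R)\le h\le\lambda(f_{\theta+u}-f_\theta).
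$$
Hence $|h|\le\lambda[(f_{\theta+u})_++(f_{\theta-u})_++|f_\theta|+\Delta_R]$. The $L^2$ norms of the first two terms in brackets sum to $2\|(f_\theta)_+\|_{L^2}+\Delta_\Phi-\Delta_R$. Thus $\|h\|_{L^2}\le\lambda(3\sigma(\theta)+\Delta_\Phi)$. ∎

## 4 Other convex surrogates cannot do better

Robust regularization can introduce an asymptotic bias of order $\sqrt{\rho/n}$ [9, Section 4.2]. We now show that changing the uncertainty set does not avoid it.

A *convex surrogate* is a sequence of convex functions $\Psi_n:\mathbb R^n\to\mathbb R$ with $\Psi_n(0)=0$ and $\Psi_n(z+c\mathbf 1)=\Psi_n(z)+c$. Its estimator $\hat\theta^\Psi$ minimizes $\Psi_n(\ell(\theta,X_1),\dots,\ell(\theta,X_n))$, with optimal value $V_n^\Psi$. Examples include the worst case over any fixed set of reweightings, conditional value-at-risk, and exponential tilting.

We call the surrogate *valid at level $\alpha$* if, for some $A<\infty$,
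$$
\mathbb P\big(R(\hat\theta^\Psi)\le V_n^\Psi+A/n\big)\ge1-\alpha
$$
for all $n$ and all convex problems in dimension $d$ with $M=1$.

We measure efficiency in the normal mean problem
$$
\Theta=\mathbb R^d,\qquad \ell(\theta,x)=\tfrac12|\theta|^2-\langle\theta,x\rangle,\qquad X\sim N(\mu,I_d).
$$
We average over $\mu\sim N(0,I_d)$ to exclude superefficiency, and define
$$
\mathcal E(\Psi)=\liminf_{n\to\infty}\, n\,\mathbb E|\hat\theta^\Psi-\mu|^2 .
$$
Empirical risk minimization has $\mathcal E=d$.

**Theorem 3.** *Every convex surrogate valid at level $\alpha$ has $\mathcal E(\Psi)\ge d+(1-\alpha)(d-2)$. Moreover, there is $\alpha_d>0$ such that for $\alpha\le\alpha_d$,*
$$
\inf_{\Psi\text{ valid}}\mathcal E(\Psi)=d+q_{d,\alpha},
$$
*and the robust risk approaches this infimum as $2\rho\downarrow q_{d,\alpha}$.*

The proof is in Appendix C. For large $d$ and small $\alpha$, a convex certificate thus costs about half the sample or more on this problem. This is a worst-case statement. Adding $\frac12|x|^2$ to the loss leaves the excess risk unchanged, but removes the bias term of [9].

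## 5 Discussion

Convexity of the loss lowers the radius needed to certify the robust solution from $\frac d2\log n$ to about $\frac d2$. By Theorem 2(b), no argument that establishes (2) at all parameters can detect the full improvement.

Two questions remain. We have not optimized $C_\epsilon$, and our bound on it diverges as $\epsilon\downarrow0$. We do not know whether an $O(1/n)$ remainder suffices at exactly $2\rho=q_{d,\alpha}$. Also, the least favorable problems in (3) have constant risk, while well-curved problems need a much smaller radius. It would be useful to choose the radius from the data while keeping validity over all convex problems.

## A Proof of Theorem 1

Write $q=q_{d,\alpha}$. The median of $\chi^2_d$ exceeds $d-\frac23$ [6], and $\alpha\ge\frac12\mathbb P(\chi^2_{d+1}>q)$. Therefore

$$
q\ge d-\tfrac23\ge\tfrac d3,\qquad \alpha\ge\tfrac12e^{-q/2}. \tag{5}
$$

We use three lemmas, proved in Sections A.1–A.3. In the first two, $\xi:\mathcal X\to\mathbb R^{d+1}$ is bounded with mean zero, $h_a=\langle a,\xi\rangle$ for $a=(a_0,\dots,a_d)$, and $\mathcal H=\{h_a:a\in\mathbb R^{d+1}\}$.

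**Lemma 2.** *For $\epsilon\in(0,1]$ there are $c_\epsilon\in(0,1)$ and $C_\epsilon$ such that, with probability at least $1-(1-c_\epsilon)\alpha$,*
$$
P_nh_a\le\sqrt{\frac{(1+\epsilon)q}{n}}\,\sigma(h_a)+\frac{C_\epsilon q\|h_a\|_\infty}{n}\qquad\text{whenever }a_0\ge0 .
$$

In the next two lemmas, $t>0$, $\gamma\in(0,1]$ and $\omega=\sqrt{(d+t)/n}$.

**Lemma 3.** *With probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies*
$$
|s_n(h)-\sigma(h)|\le\gamma\sigma(h)+C\omega\|h\|_\infty/\gamma .
$$

**Lemma 4.** *Let $\operatorname{diam}\Theta\le1$. Suppose the functions $B_\theta\ge0$ satisfy $|B_\theta-B_{\theta'}|\le2\|\theta-\theta'\|$, and $B_{\theta^\circ}=0$ for some $\theta^\circ\in\Theta$. With probability at least $1-e^{-t}$,*
$$
|(P-P_n)B_\theta|\le\gamma PB_\theta+C\omega^2/\gamma\qquad\text{for all }\theta\in\Theta .
$$

**Reductions.** Rescale so that $M=L=1$ and $\operatorname{diam}\Theta\le1$. We may assume $\kappa\le1$, since otherwise (4) is trivial. Extend the loss to $\mathbb R^d$ by
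$$
\theta\mapsto\min_{\theta'\in\Theta}\{\ell(\theta',x)+\|\theta-\theta'\|\},
$$
which is convex and $1$-Lipschitz. Convolving in $\theta$ with a smooth density supported in the ball of radius $\kappa^2$ changes each of $R$, $R_n$ and $V_n$ by at most $\kappa^2$. We may therefore assume that $\ell$ is differentiable, with values in $[-1,2]$ on $\Theta$.

Let $c=c_{\epsilon/2}$ be the constant of Lemma 2, and set
$$
\tau=2+6\log(6/c),\qquad t=\tau\rho,\qquad \gamma=\frac{\epsilon\kappa}{1600\,\omega}.
$$
By (5), $3e^{-t}\le c\alpha$ and $1\le\omega^2/\kappa^2\le3+\tau/2$. Below, $O(\kappa^2)$ denotes a term bounded by $C_\epsilon\kappa^2$.

**The decomposition.** Let $\theta^\circ$ minimize $R(\theta)+8\omega\sigma(\theta)$ over $\Theta$. Write $R^\circ=R(\theta^\circ)$, $\sigma^\circ=\sigma(\theta^\circ)$ and $g=\nabla\ell(\theta^\circ,\cdot)$, and define
$$
A_\theta=\ell_{\theta^\circ}+\langle g,\theta-\theta^\circ\rangle,\qquad B_\theta=\ell_\theta-A_\theta .
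$$
Then $|A_\theta|\le3$, and by convexity $0\le B_\theta\le2$. With $\xi=(R^\circ-\ell_{\theta^\circ},\,Pg-g)$, we have $PA_\theta-A_\theta=h_{(1,\theta-\theta^\circ)}$.

We work on the intersection of four events: those of Lemma 2 (with $\epsilon/2$), Lemma 3, Lemma 4, and Bernstein's inequality for $\ell_{\theta^\circ}$. Its probability is at least $1-(1-c)\alpha-3e^{-t}\ge1-\alpha$.

Fix $\theta\in\Theta$ and abbreviate
$$
v=\sigma(A_\theta),\qquad b=PB_\theta,\qquad E=R(\theta)-V_n .
$$

**Bounding the mean of the remainder.** By (1), Bernstein's inequality and Lemma 3,
$$
V_n\le R_n(\theta^\circ)\le R^\circ+4\omega\sigma^\circ+O(\kappa^2).
$$
Hence

$$
R(\theta)-R^\circ\le E+4\omega\sigma^\circ+O(\kappa^2). \tag{6}
$$

Optimality of $\theta^\circ$ gives $8\omega\sigma^\circ\le R(\theta)-R^\circ+8\omega\sigma(\theta)$. Since $\sigma(\theta)\le v+\sqrt{2b}$, inequality (6) yields

$$
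4\omega\sigma^\circ\le E+8\omega\big(v+\sqrt{2b}\big)+O(\kappa^2). \tag{7}
$$

Next let $u=\theta-\theta^\circ$. For $s\in(0,1]$, optimality also gives
$$
R(\theta^\circ+su)-R^\circ+8\omega\,\sigma(\ell_{\theta^\circ+su}-\ell_{\theta^\circ})\ge0 .
$$
Divide by $s$ and let $s\downarrow0$. By bounded convergence,
$$
-\langle Pg,u\rangle\le8\omega\,\sigma(\langle g,u\rangle)\le8\omega(v+\sigma^\circ).
$$
As $b=R(\theta)-R^\circ-\langle Pg,u\rangle$, inequalities (6) and (7) give
$$
b\le E+12\omega\sigma^\circ+8\omega v+O(\kappa^2)\le4E+32\omega v+24\omega\sqrt{2b}+O(\kappa^2).
$$
Using $24\omega\sqrt{2b}\le b/2+576\omega^2$, we conclude that

$$
b\le8E+64\omega v+O(\kappa^2). \tag{8}
$$

**Completing the proof.** By (1) and the triangle inequality for $s_n$,
$$
R(\theta)-R_n(\theta)\le\big[(P-P_n)A_\theta-\kappa s_n(A_\theta)\big]+\big[(P-P_n)B_\theta+\kappa s_n(B_\theta)\big]+3\kappa^2 .
$$
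Since $\sqrt{(1+\epsilon/2)q/n}\le(1-\epsilon/8)\kappa$, Lemmas 2 and 3 bound the first bracket by $-(\epsilon/8-\gamma)\kappa v+O(\kappa^2)$.

For the second bracket,
$$
\kappa s_n(B_\theta)\le\kappa\sqrt{2P_nB_\theta}\le\gamma P_nB_\theta+\frac{\kappa^2}{2\gamma},
$$
so Lemma 4 bounds it by $3\gamma b+O(\kappa^2)$. Substituting (8),
$$
R(\theta)-R_n(\theta)\le-\Big(\frac\epsilon8-\gamma-192\gamma\frac\omega\kappa\Big)\kappa v+24\gamma E+O(\kappa^2).
$$
The quantity in parentheses is nonnegative by the choice of $\gamma$. Finally, $E=(R(\theta)-R_n(\theta))+(R_n(\theta)-V_n)$ and $24\gamma\le\epsilon/2\le\frac12$. Rearranging gives (4). ∎

### A.1 Proof of Lemma 2

Let $m=d+1$ and $k=\dim\mathcal H\le m$. We may assume $k\ge1$. We distinguish two cases by a threshold $q_0$ depending only on $\epsilon$.

**The case $q\ge q_0$.** Put $\eta=\epsilon/3$ and $r^2=(1+\eta)q$. By (5), $m\le q+2$, so $r^2>m$ if $q_0$ is large. Define
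$$
\beta=\frac{\sqrt m}{r},\qquad\lambda=\frac{1+\eta}{1-\beta^2},\qquad S(h)=nP_nh,\qquad Q(h)=\frac n2\sigma(h)^2,
$$
and let $K=\{h\in\mathcal H:\|h\|_\infty\le\eta\}$.

For $|y|\le\eta$ we have $e^y\le1+y+(1+\eta)y^2/2$. Thus $\mathbb Ee^{S(h)}\le e^{(1+\eta)Q(h)}$ on $K$. Integrating against Lebesgue measure on $\mathcal H$ shows that $\mathbb EI\le J$, where
$$
I=\int_Ke^{S(h)-\lambda Q(h)}\,dh,\qquad J=\int_Ke^{-\lambda\beta^2Q(h)}\,dh .
$$

For $h\in(1-\beta)K$, restrict the integral $I$ to $h+\beta K\subset K$. At $h+\beta w$, the exponent is $S(h)-\lambda Q(h)-\lambda\beta^2Q(w)$ plus a term linear in $w$. Since $K$ is symmetric and $\cosh\ge1$,
$$
I\ge\beta^m e^{S(h)-\lambda Q(h)}J .
$$
Let $x=(r^2-m)/2$ and $G(y)=(y/m)^{m/2}e^{-(y-m)/2}$. By Markov's inequality, $S-\lambda Q\le x$ throughout $(1-\beta)K$, except with probability $\beta^{-m}e^{-x}=G(r^2)$.

For any nonzero $h\in\mathcal H$, apply this bound to $sh$ with $0<s\le s_1:=(1-\beta)\eta/\|h\|_\infty$. Optimizing over $s$ gives
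$$
S(h)\le2\sqrt{x\lambda Q(h)}+\frac{x}{s_1}\le(1+\eta)\sqrt{nq}\,\sigma(h)+\frac{r^2\|h\|_\infty}{\eta}.
$$
This is the desired inequality, since $(1+\eta)^2\le1+\epsilon$.

It remains to compare $G(r^2)$ with $\alpha$. The density $p_m$ of $\chi^2_m$ satisfies $p_m(y)\ge p_m(q)e^{-(y-q)/2}$ for $y\ge q$. With Stirling's formula, this gives
$$
\alpha\ge\tfrac12\mathbb P(\chi^2_m>q)\ge p_m(q)\ge\frac{G(q)}{3q}.
$$
Using $m\le q+2$ again,
$$
\frac{G(r^2)}{\alpha}\le3q(1+\eta)^{m/2}e^{-\eta q/2}\le6q\,e^{-(\eta-\log(1+\eta))q/2}.
$$
The right side is at most $\frac12$ if $q_0$ is large.

**The case $q<q_0$.** Now $d\le3q_0$. Let $\delta>0$ be the minimum of $\mathbb P(y<W_d\le(1+\epsilon)y)$ over $d\le3q_0$ and $y\in[\frac13,q_0]$.

By John's theorem, $\mathcal H$ has a Euclidean norm with $\|h\|_\infty\le|h|\le\sqrt k\|h\|_\infty$. Choose an orthonormal basis $e_1,\dots,e_k$ that diagonalizes the covariance, and put $\sigma_j=\sigma(e_j)$. Expand $h=\sum_j z_je_j$. Call $j$ *large* if $n\sigma_j^2\ge\Lambda$, where $\Lambda$ is chosen below.

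Over the indices that are not large, $\mathbb E\sum_j(P_ne_j)^2\le k\Lambda/n^2$. Except with probability $\delta/4$, these indices therefore contribute at most $2k\sqrt{\Lambda/\delta}\,\|h\|_\infty/n$ to $P_nh$, simultaneously for all $h$.

The large indices contribute $\langle w,Y\rangle/\sqrt n$, where
$$
w_j=z_j\sigma_j,\qquad Y_j=\sqrt n\,P_ne_j/\sigma_j,\qquad |w|\le\sigma(h).
$$
The vector $Y$ is a normalized sum of i.i.d. centered isotropic vectors $\zeta_i$ with $|\zeta_i|\le\sqrt{kn/\Lambda}$. By Bentkus's theorem [2], its law differs from the standard Gaussian on convex sets by at most
$$
Ck^{1/4}\,\mathbb E|\zeta_1|^3/\sqrt n\le Ck^{7/4}/\sqrt\Lambda .
$$
Choose $\Lambda$, depending only on $\epsilon$, so that this is at most $\delta/4$.

If at most $d$ indices are large, we use $\langle w,Y\rangle\le\sigma(h)|Y|$. The Gaussian counterpart of $|Y|^2$ is stochastically dominated by $W_d$.

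If $d+1$ indices are large, then $a\mapsto w$ is a linear isomorphism, which maps $\{a_0\ge0\}$ onto a half-space $H$. We use $\langle w,Y\rangle\le\sigma(h)|\Pi_HY|$, where $\Pi_H$ is the projection onto $H$. The function $|\Pi_Hy|$ is convex, and the Gaussian counterpart of $|\Pi_HY|^2$ has the law of $W_d$.

In both cases the claimed inequality fails with probability at most
$$
\mathbb P\big(W_d>(1+\epsilon)q\big)+\delta/2\le\alpha-\delta/2\le(1-\delta)\alpha .\qquad∎
$$

### A.2 Proof of Lemma 3

Let $s=C_1\omega/\gamma$, and give $\mathcal H$ the norm $\max\{\sigma(h)/s,\|h\|_\infty\}$. Its unit ball has a $\frac14$-net of size at most $9^{d+1}$.

For $h,h'$ in this ball, both $h$ and $hh'$ are bounded by $1$ and have variance at most $s^2$. Consider the bilinear form
$$
(P_n-P)(hh')-P_nh\,P_nh' .
$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ its absolute value is at most $C(s\omega+\omega^2)$ on all pairs from the net. For large $C_1$ this is at most $\gamma s^2/2$. Passing to the whole ball costs a factor of two, so
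$$
|s_n(h)^2-\sigma(h)^2|\le\gamma\max\{\sigma(h)^2,\,s^2\|h\|_\infty^2\}.
$$
Depending on which term attains the maximum, $|s_n(h)-\sigma(h)|$ is at most $\gamma\sigma(h)$ or at most $s\|h\|_\infty$. ∎

### A.3 Proof of Lemma 4

Fix $s>0$ and let $T=\{\theta\in\Theta:PB_\theta\le s\}$. Take $N_0=\{\theta^\circ\}$ and, for $j\ge1$, a $2^{-j}$-net $N_j\subset T$ of size at most $(3\cdot2^j)^d$.

Suppose $\theta\in N_j$ and $\theta'\in N_{j-1}$ are within distance $3\cdot2^{-j}$. Then $|B_\theta-B_{\theta'}|\le6\cdot2^{-j}$, and nonnegativity gives
$$
P(B_\theta-B_{\theta'})^2\le6\cdot2^{-j}P(B_\theta+B_{\theta'})\le12\cdot2^{-j}s .
$$
Apply Bernstein's inequality with exponent $t+Cjd$ to all such increments, and sum over $j$. By continuity in $\theta$, with probability at least $1-e^{-t}$,
$$
\sup_{\theta\in T}|(P-P_n)B_\theta|\le C\Big(\sqrt{\frac{s(d+t)}n}+\frac{d+t}n\Big).
$$

Now let $s_0=C_1\omega^2/\gamma^2$. For each $i\ge0$, use this bound with $s_i=2^is_0$ in place of $s$ and $t+i+1$ in place of $t$. The failure probabilities sum to less than $e^{-t}$. For large $C_1$, the $i$th bound is at most $\gamma s_i/2$. The least $i$ with $PB_\theta\le s_i$ satisfies $s_i\le\max\{s_0,2PB_\theta\}$, which proves the lemma. ∎

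## B Proof of Theorem 2

### B.1 Upper bounds

Normalize so that $M=L=1$, $\operatorname{diam}\Theta\le1$ and $0\in\Theta$. Put $\eta=n^{-1/2}$ and $\lambda=\epsilon/104$. We first construct a set $N\subset\Theta$ of size at most $C_{d,\epsilon}n^{\nu/2}$ such that each $\theta\in\Theta$ has a partner $\theta'\in N$ with

$$
\sigma(\ell_\theta-\ell_{\theta'})\le3\lambda\sigma(\theta)+10\eta . \tag{9}
$$

For the class of all problems, an $\eta$-net suffices. For convex problems we use the following theorem.

**Lemma 5** (Arya, da Fonseca and Mount [1]). *Let $K\subset\mathbb R^{d+1}$ be a convex body. For $\eta\in(0,1]$, let $K_\eta$ be its dilation by $1+\eta$ about its centroid. Then $K$ is covered by at most $C_d\eta^{-d/2}$ sets $z_j+Q_j$, where each $Q_j$ is an origin-symmetric convex body and $z_j+2Q_j\subset K_\eta$.*

Extend the loss to $\mathbb R^d$ as in Appendix A, let $\Phi$ be as in Lemma 1, and take
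$$
K=\{(\theta,y):\|\theta\|\le1,\ \Phi(\theta)\le y\le\Phi(0)+2\}.
$$
The dilation moves $\theta$ by at most $2\eta$ and $y$ by at most $3\eta$. Hence $y\ge\Phi(\theta)-5\eta$ on $K_\eta$.

Let $\Theta_j=\{\theta\in\Theta:(\theta,\Phi(\theta))\in z_j+Q_j\}$, and let $E_j$ be the projection of $Q_j$ onto $\mathbb R^d$. For $\theta\in\Theta_j$ and $(u,w)\in Q_j$, both points $(\theta\pm u,\Phi(\theta)\pm w)$ lie in $K_\eta$. Adding the two resulting inequalities gives
$$
\Phi(\theta+u)+\Phi(\theta-u)-2\Phi(\theta)\le10\eta\qquad(\theta\in\Theta_j,\ u\in E_j).
$$
The set $\Theta_j$ lies in a translate of $E_j$. It therefore has a $\lambda$-net of size at most $(3/\lambda)^d$ in the norm with unit ball $E_j$. Let $N$ be the union of these nets. Lemma 1 gives (9).

Since $R$ and $R_n$ are $1$-Lipschitz, it suffices to prove (2) on a $1/n$-net $N'$ of size at most $(3n)^d$. We apply three bounds:

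- Bernstein's inequality to $-\ell_{\theta'}$ for $\theta'\in N$, with exponent $(1+\epsilon/2)\frac\nu2\log n$.
- Bernstein's inequality to $\ell_{\theta'}-\ell_\theta$ for $\theta\in N'$ and its partner $\theta'$, with exponent $2d\log n$.
- Lemma 3 to the span of $\ell_\theta-R(\theta)$ for $\theta\in N'$, with $t=2d\log n$ and $\gamma=\lambda$.

The total failure probability is at most $C_{d,\epsilon}n^{-\epsilon\nu/4}+2(3/n)^d\to0$. Outside the failure event, every $\theta\in N'$ satisfies
$$
\begin{aligned}
(P-P_n)\ell_{\theta'}&\le(1-\epsilon/8)\kappa\sigma(\theta')+C\kappa^2,\\
(P-P_n)(\ell_\theta-\ell_{\theta'})&\le3\kappa\,\sigma(\ell_\theta-\ell_{\theta'})+C\kappa^2,\\
s_n(\ell_\theta)&\ge(1-\lambda)\sigma(\theta)-C\kappa/\lambda .
\end{aligned}
$$
For large $n$ we have $\eta\le\kappa$. Combining these bounds with (1) and (9),
$$
R(\theta)-R_n(\theta)\le(13\lambda-\epsilon/8)\kappa\sigma(\theta)+C_\epsilon\kappa^2=C_\epsilon\kappa^2 .\qquad∎
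$$

### B.2 Lower bounds

Give $\Theta=[0,1]^d$ the supremum norm. Divide it into $m^d$ equal cubes with centers $\theta_j$, where $m=\lfloor n^{(1-\epsilon/2)\nu/(2d)}\rfloor$. Let $X=(X^j)_j$ consist of independent uniform signs. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$. Define
$$
\ell(\theta,x)=\tfrac12+U(\theta)+h\sum_jx^j\psi\big(m(\theta-\theta_j)\big).
$$
For the class of all problems, take $U=0$ and $h=c_d/m$. For convex problems, take $U(\theta)=|\theta|^2/(4d)$ and $h=c_d/m^2$.

If $c_d$ is small, the loss is $1$-Lipschitz with values in $[0,1]$. In the second case it is also convex, because the bumps have disjoint supports and Hessians of order $c_d$. In both cases $h\ge c_dn^{-1/2+\epsilon/4}$.

By (1), $R(\theta_j)-R_n(\theta_j)\ge h(-\bar X^j-\kappa)$, where $\bar X^j$ is the sample mean of the $j$th sign. These $m^d$ means are independent. For fixed $y>0$, the binomial moderate deviation estimate gives $\mathbb P(-\bar X^j\ge\sqrt{y\log n/n})=n^{-y/2+o(1)}$. Taking $y=(1-3\epsilon/4)\nu$, we find that with probability tending to one,
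$$
\max_j(-\bar X^j)\ge\sqrt{\frac{(1-3\epsilon/4)\nu\log n}{n}}\ge\kappa+n^{-1/2}.
$$
On this event $\max_\theta\{R(\theta)-R_n(\theta)\}\ge c_dn^{-1+\epsilon/4}$. When $U=0$ the risk is constant, so $\hat\theta$ attains the maximum. ∎

## C Proof of Theorem 3

Let $G$ be an $n\times(d+1)$ standard Gaussian matrix with columns indexed by $0,\dots,d$. Let $\bar G$ be the mean of its rows, and put $\tilde G=G-\mathbf 1\bar G^\top$. Then $Z=-\sqrt n\,\bar G$ is standard normal and independent of $\tilde G$.

Put $\lambda=1/\log n$. For a unit vector $e\in\mathbb R^{d+1}$, define
$$
T_n(e)=\Big(\min\Big\{\frac{\sqrt n}{\lambda}\Psi_n(\lambda\tilde Gu):|u|=1,\ |u-e|\le n^{-1/3}\Big\}\Big)_+ .
$$
By rotation invariance, the law of $T_n(e)$ does not depend on $e$. Pass to a subsequence that attains the limit inferior defining $\mathcal E(\Psi)$ and along which $T_n(e)\xrightarrow{d}T\in[0,\infty]$.

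**Validity forces $T$ to be large.** Use the loss (3) with this $\lambda$ and a fixed $\delta<\frac14$. Let the observations be the rows of $G$, each replaced by zero if its norm exceeds $1/(2\lambda)$. This is a convex problem with $M=1$ and $R\equiv\frac12$. With probability tending to one, no row is replaced.

On that event, write $a=a(\theta)$ and $u=a/|a|$. Since $|a|\le1$, $\Psi_n$ is convex and $\Psi_n(0)=0$, the objective at $\theta$ is at most
$$
\frac12+\frac{\lambda|a|}{\sqrt n}\Big(\frac{\sqrt n}{\lambda}\Psi_n(\lambda\tilde Gu)-\langle u,Z\rangle\Big).
$$

Let $e=e(Z)$ be a direction attaining $Y_{2\delta}$, as defined in Section 2.1. For large $n$, every unit vector within $n^{-1/3}$ of $e$ has the form $a(\theta)/|a(\theta)|$ with $\theta\in\Theta$. If $Y_{2\delta}>T_n(e)+\delta$ and $|Z|n^{-1/3}\le\delta/2$, it follows that
$$
V_n^\Psi\le\frac12-\frac{\lambda\delta^2}{2\sqrt n}<\frac12-\frac An
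$$
for large $n$, so the certificate fails.

The variable $T_n(e(Z))$ is independent of $Z$. Validity and the portmanteau theorem give $\mathbb P(Y_{2\delta}>T+\delta)\le\alpha$, with $T$ independent of $Z$. Let $F$ be the distribution function of $W_d$. Letting $\delta\downarrow0$, we obtain

$$
\mathbb E\,F(T^2)\ge1-\alpha . \tag{10}
$$

**A large $T$ forces bias.** Realize the normal mean problem as $X_i=\mu-(G_{i1},\dots,G_{id})$. The objective is
$$
\tfrac12|\theta|^2-\langle\theta,\bar X\rangle+D(\theta),\qquad D(\theta)=\Psi_n\big(\tilde G\,(0,\theta)\big).
$$
Its minimizer $\theta=\hat\theta^\Psi$ satisfies $\bar X-\theta\in\partial D(\theta)$. If $|\theta|\ge\lambda$, convexity and $D(0)=0$ give
$$
|\bar X-\theta|\ge\frac{D(\theta)}{|\theta|}\ge\frac{D(\lambda\theta/|\theta|)}{\lambda}.
$$

With probability tending to one, $|\bar X|\ge2\lambda$. If also $|\bar X-\theta|\le n^{-2/5}$, then for large $n$ we have $|\theta|\ge\lambda$, and the directions of $\theta$ and $\bar X$ differ by at most $n^{-1/3}$. Hence, with probability tending to one,
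$$
\sqrt n\,|\bar X-\hat\theta^\Psi|\ge\min\big\{T_n\big((0,\bar X/|\bar X|)\big),\ n^{1/10}\big\}.
$$
The right side converges in law to $T$, because $\bar X$ is independent of $\tilde G$.

The posterior of $\mu$ is $N(\frac n{n+1}\bar X,\frac1{n+1}I_d)$, so

$$
n\,\mathbb E|\hat\theta^\Psi-\mu|^2=\frac{nd}{n+1}+n\,\mathbb E\Big|\hat\theta^\Psi-\frac n{n+1}\bar X\Big|^2. \tag{11}
$$

Since $\sqrt n\,\bar X/(n+1)\to0$ in $L^2$, Fatou's lemma gives $\mathcal E(\Psi)\ge d+\mathbb ET^2$.

**Evaluating the bound.** We may assume $\mathbb ET^2<\infty$. For $d\ge3$, Markov's inequality gives $F(y)\le y\,\mathbb E[1/\chi^2_d]=y/(d-2)$. With (10), this proves the first claim. For $d\le2$, that claim follows from $\mathcal E(\Psi)\ge d$.

For the second claim, $F$ is concave on $[d,\infty)$, and $F(q)-qF'(q)\to1>F(d)$ as $q\to\infty$. For small $\alpha$, the tangent to $F$ at $q=q_{d,\alpha}$ therefore lies above $F$ on all of $[0,\infty)$. Then (10) gives
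$$
F(q)\le F(q)+F'(q)(\mathbb ET^2-q),
$$
so $\mathbb ET^2\ge q$.

Finally, by Theorem 1 the robust risk is valid whenever $2\rho>q$. Its function $D$ is sublinear and at most $\kappa\|\hat\Sigma\|_{\rm op}^{1/2}|\theta|$, where $\hat\Sigma$ is the sample covariance. Thus $n|\bar X-\hat\theta|^2\le2\rho\|\hat\Sigma\|_{\rm op}$. As $\mathbb E\|\hat\Sigma\|_{\rm op}\to1$, identity (11) gives $\mathcal E\le d+2\rho$. ∎
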